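\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algorithmic,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Home}{\operatorname{Home}}
\newcommand{\Near}{\operatorname{Near}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Completing Wasserstein Distance Matrices\\ to a Constant Factor with Dual Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spectral clustering of $N$ discrete distributions starts from their matrix of Wasserstein distances, which takes $N(N-1)/2$ optimal transport problems. Linear optimal transport needs only $N$ problems, but no Euclidean embedding approximates all such matrices within a constant factor. We obtain a constant factor by keeping the dual potentials of a few entries and applying them to the other distributions. For every ground metric, every $1\le p<\infty$ and every integer $k\ge2$, solving $O(N^{1+1/k}\log N)$ adaptively sampled problems determines all the $W_p$ distances within a factor $2k-1$ on either side, with high probability. Our main theorem also bounds the total work. For distributions with at most $m$ atoms in Euclidean $\mathbb{R}^d$, and for fixed $p$ and $\eps\in(0,1]$, a randomized algorithm approximates every entry within a factor $O(\eps^{-6})$ using $O((N^2+Nmd)^{1+\eps})$ arithmetic operations, up to a polynomial in the bit length of the input numbers. This is almost linear in the size of the input and output, and the factor does not depend on $N$, $m$ or $d$. Connectivity-based clusters whose separation exceeds a sufficiently large constant times the neighbor radius are recovered exactly in the same time.
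\end{abstract}

\end{frontmatter}

\section{Introduction and Related Works}

A document or an image can be stored as a weighted set of $m$ points in $\mathbb{R}^d$. Wang, Qiao and Fan \cite{WQF} cluster $N$ such distributions by applying spectral clustering to their Wasserstein nearest neighbor graph. Their method, DDSC, finds clusters that barycenters cannot describe, but it solves one optimal transport (OT) problem for every pair. They try two remedies. The first is linear optimal transport (LOT) \cite{LOT}, which solves $N$ problems and then compares all pairs by a cheap Euclidean formula. The second is to compute only a random part of the distance matrix. Both work well in their experiments, and their theory covers neither.

This raises a basic question. \emph{Can about $N$ transport problems, followed by cheap pairwise comparisons, give the whole distance matrix within a constant factor, for arbitrary data?} Existing approaches stop short of this.
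\begin{itemize}
\item \textbf{Embeddings lose an unbounded factor.} Finite sets of measures on $\mathbb{R}^3$ under $W_2$ can require arbitrarily large distortion in Hilbert space \cite{ANN}. This applies to LOT with any reference. For $W_1$, fast tree embeddings give logarithmic or polylogarithmic factors \cite{AIK,CJLW}, and data-dependent hashing gives the factor $\tilde O(\log m)$ for nearest neighbor search \cite{JWZ}.
\item \textbf{Fast solvers read both measures for every pair.} Euclidean spanners \cite{HIS} and minimum-cost flow \cite{flow} give one distance within a constant factor in time about $m^{1+\eps}$; see \cite{APSZ} for other ground metrics. The full matrix then costs $N^2m^{1+\eps}$.
\item \textbf{Constant-factor sketches cover a special case.} The closest earlier result is that of Andoni, Do Ba, Indyk and Woodruff \cite{ADIW}. Their sketches of size about $B^\eps$ give a factor $O(1/\eps)$ for $W_1$ on the planar grid $[B]^2$. We know of no analogue in high dimension, or for $W_2$ in any dimension above one.
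\item \textbf{Matrix completion needs assumptions.} Guarantees for partially observed distance or similarity matrices use low rank, incoherence, or connectivity and cluster structure \cite{HS,FSU,Rana}. Without assumptions, the values of $o(N^2)$ entries do not determine the others within any factor.
\end{itemize}

We answer the question affirmatively. An OT solver returns a dual potential along with the distance, and this potential bounds \emph{every} entry of the matrix from below. A few such potentials turn out to be enough. Our contributions are as follows.
\begin{itemize}
\item For any ground metric and $1\le p<\infty$, the values and potentials of $O(N^{1+1/k}\log N)$ adaptively sampled entries determine all entries within a factor $2k-1$ on either side, with high probability. Uniformly random entries determine most of them (Theorem~\ref{thm:solves}).
\item For Euclidean data of bounded precision and fixed $p$ and $\eps$, a randomized algorithm approximates the whole matrix within a factor $O(\eps^{-6})$ in $O((N^2+Nmd)^{1+\eps})$ operations (Theorem~\ref{thm:time}, which also gives the dependence on the precision). To our knowledge, this is the first constant factor in such time for $W_2$ in dimension $d\ge2$, and for $W_1$ in high dimension.
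\item Under a constant separation ratio, these approximations recover connectivity-based clusters exactly (Corollary~\ref{cor:cluster}).
\end{itemize}

Several ingredients come from earlier work. Xu, Zhang, Tung and Yu \cite{XZTY} use feasible dual solutions as filters in earth mover's distance search. Our upper bounds use the girth argument for spanners \cite{ADDJS} and sampling in the style of Clarkson \cite{Clarkson}. The new points are that potentials satisfy a dual girth argument, that a short random walk finds a useful potential, and that this potential can be tested on a pair after reading only a few atoms. The random walk lemma is close in spirit to Janzer's count of cycles with conflicting edges \cite{Janzer}, and we prove it with the entropy increments of \cite{KV}. Randomly shifted grids with few nearby cells appear in \cite{Filtser}.

\textbf{Notations.} The data are probability measures $\mu_1,\dots,\mu_N$, $N\ge2$, each with at most $m$ atoms. We write $n=Nm$, $W_{ij}=W_p(\mu_i,\mu_j)$ and $\ip{f}{\mu}=\int f\,\mathrm{d}\mu$. A \emph{pair} is a two-element subset of $[N]$, and a set of pairs is viewed as a graph. Throughout, $k\ge2$ is an integer and $\ell=2k-1$. The Euclidean norm is $|\cdot|$.

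\section{Preliminary Knowledge}

\subsection{Wasserstein Distance and Dual Potentials}

For a ground metric $\rho$ and $1\le p<\infty$, $W_p^p(\mu,\nu)$ is the minimum of $\int\rho(x,y)^p\,\mathrm{d}\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. A coupling is also called a plan. For a function $\varphi$ on $\supp\mu_a$ and $t>0$, the Hopf--Lax transform is
\[
Q_t\varphi(x)=\min_{y\in\supp\mu_a}\bigl\{\varphi(y)+t^{1-p}\rho(x,y)^p\bigr\}.
\]
Let $Q_0\varphi$ equal $\varphi$ on $\supp\mu_a$ and $+\infty$ elsewhere. The transform is nonincreasing in $t$. By Kantorovich duality \cite{Villani}, for each $(a,b)$ there is a \emph{potential} $\varphi$ with
\begin{equation}\label{eq:dual}
\ip{Q_1\varphi}{\mu_b}-\ip{\varphi}{\mu_a}=W_{ab}^p .
\end{equation}
Convexity of the $p$-th power gives, for $r,r'\ge0$ and $t,u>0$,
\begin{equation}\label{eq:convex}
(t+u)^{1-p}(r+r')^p\le t^{1-p}r^p+u^{1-p}r'^p .
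\end{equation}
Together with the triangle inequality, this yields
\begin{equation}\label{eq:hl}
Q_{t+u}\varphi(x)\le Q_t\varphi(x')+u^{1-p}\rho(x,x')^p .
\end{equation}
For $t=0$, \eqref{eq:hl} holds by definition.

\subsection{Graphs Without Short Cycles}

A simple graph on $N$ vertices with no cycle of length at most $2k$ has at most $N^{1+1/k}+N\le2N^{1+1/k}$ edges. Otherwise it has a subgraph of minimum degree above $N^{1/k}+1$, in which a breadth-first tree of depth $k$ has more than $N$ vertices. We use this in the following form.

\begin{lemma}[Sampling]\label{lem:sample}
Let $e_0,\dots,e_M$ be independent and identically distributed pairs. Mark some indices by a rule that treats all indices symmetrically. Suppose that the marked pairs are always distinct and contain no cycle of length at most $2k$. Then index $0$ is marked with probability at most $2N^{1+1/k}/(M+1)$.
\end{lemma}

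Indeed, all $M+1$ indices are marked with the same probability, and at most $2N^{1+1/k}$ of them are marked.

\subsection{Algorithmic Tools}\label{sec:tools}

Running times count arithmetic operations. These include square roots, $p$-th powers, rounding, and drawing uniform or Gaussian numbers. We use two published results.
\begin{itemize}
\item[(T1)] Given at most $n$ points of $\mathbb{R}^d$, a scaled Gaussian linear map into dimension $d'=O(\log n)$ multiplies each of their distances by a number in $[1,2]$, with probability at least $0.99$ \cite{JL}.
\item[(T2)] Consider a feasible minimum-cost flow problem with $E$ arcs and with integer supplies, capacities and costs bounded by $P\ge2$. An optimal flow can be found deterministically in time $E^{1+o(1)}(\log P)^{O(1)}$ \cite{flow}. Single-source distances in its residual graph, which has no negative cycle, can be found within the same expected time \cite{BNW}.
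\end{itemize}

\section{Distance Matrix Completion with Potentials}

\subsection{Motivation and Problem Formulation}

\begin{definition}[Approximate distance matrix]
A symmetric matrix $\hat{\mathbf D}$ is a \emph{$c$-approximation} if $W_{ij}\le\hat D_{ij}\le c\,W_{ij}$ for all $i,j$.
\end{definition}

Fix an orientation $(a,b)$ and a potential $\varphi$ satisfying \eqref{eq:dual} for every pair $e$. The choice is arbitrary. To \emph{solve $e$ exactly} is to compute $W_e$ and this potential. For any pair $\{v,w\}$, define $L_e(v,w)\ge0$ by
\[
L_e(v,w)^p=\ell^{1-p}\max\bigl(\ip{Q_{j/\ell}\varphi}{\mu_w}-\ip{Q_{(j-1)/\ell}\varphi}{\mu_v}\bigr)_+ ,
\]
where the maximum is over $1\le j\le\ell$ and both orders of $v,w$. No transport problem between $\mu_v$ and $\mu_w$ is involved.

\begin{lemma}[A potential detects every short detour]\label{lem:detour}
We have $L_e(v,w)\le W_{vw}$ for all $v,w$. Moreover, every path with at most $\ell$ edges between the endpoints of $e$ has an edge $\{v,w\}$ with $L_e(v,w)\ge W_e/\ell$.
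\end{lemma}

For a set $S$ of solved pairs, let $L_S=\max_{e\in S}L_e$, with $L_\emptyset=0$. Let $U_S$ be the shortest path distance in $S$ with edge lengths $W_e$. Then
\[
L_S\le W\le U_S .
\]
In a short cycle, the longest edge gets a good upper bound from the other edges. By Lemma~\ref{lem:detour}, it also gives a good lower bound to one of them. Every short cycle therefore contains a redundant edge for each of the two bounds.

\subsection{Algorithm}

Algorithm~\ref{alg:simple} repeatedly samples among the entries that are still uncertain.

\begin{algorithm}[ht]
\caption{Completion with potentials}\label{alg:simple}
\begin{algorithmic}[1]
\REQUIRE $\mu_1,\dots,\mu_N$, $k$
\STATE $S\leftarrow\emptyset$
\WHILE{$G=\{e:U_S(e)>\ell^2L_S(e)\}$ is nonempty}
\STATE Draw $\lceil8N^{1+1/k}\rceil$ independent uniform pairs from $G$.
\STATE Solve them exactly and add them to $S$.
\ENDWHILE
\ENSURE $L_S$ and $U_S$
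\end{algorithmic}
\end{algorithm}

\subsection{A Version in Almost-Linear Time}\label{sec:fast}

Algorithm~\ref{alg:simple} solves few problems, but three costs remain. Each problem has $m^2$ variables, each potential is tried on every pair, and each trial reads both measures. We now remove these costs for Euclidean data.

Say that the data have \emph{precision $B\ge2$} if all atoms lie in $\mathbb{Z}^d\cap[-B,B]^d$ and the weights of each $\mu_i$ are multiples of $1/B_i$ for an integer $B_i\le B$. Fix $p$ and $\eps\in(0,1]$, and put $\Lambda=\log(nBd)$. Constants hidden in running times may depend on $p$ and $\eps$.

We first apply (T1) to all atoms. Until the end of this section, points and Wasserstein distances refer to the projected data. Distinct atoms are then at distance between $1$ and $\Phi=4B\sqrt d$. The first lemma replaces the ground distance by a sparse cost that is still Lipschitz.

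\begin{lemma}[Sparse ground cost]\label{lem:cost}
There are $\Gamma=O(\eps^{-3}\log^3(2/\eps))$ and $s=O(n^{\eps/4}\Lambda^2)$ with the following property. In time $ns\Lambda^{O(1)}$, with probability at least $0.99$, one can give each atom $x$ two lists $\Home(x)$ and $\Near(x)$ of at most $s$ labels, and weights $\omega_H(x)\ge0$ for $H\in\Near(x)$, such that
\[
\sigma(x,y)=\min\{\omega_H(x):H\in\Near(x)\cap\Home(y)\}
\]
satisfies, for all atoms $x,x',y$,
\begin{gather*}
2|x-y|\le\sigma(x,y)\le\Gamma|x-y|,\\
|\sigma(x,y)-\sigma(x',y)|\le\Gamma|x-x'| .
\end{gather*}
\end{lemma}

Put $\lambda=\ell+2$ and $J=\lambda^{p-1}\Gamma^p$. The \emph{cost} of a plan $\gamma$ is $\int|x-y|^p\,\mathrm{d}\gamma$.

\begin{lemma}[Sparse solver]\label{lem:solver}
For an ordered pair $(a,b)$, in expected time $(ms)^{1+o(1)}\Lambda^{O(1)}$, one can compute a number $\kappa_{ab}$, a plan $\gamma_{ab}$ between $\mu_a$ and $\mu_b$, and a function $\varphi$ on $\supp\mu_a$. One also obtains functions $f_1,\dots,f_{\ell+1}$, which can be evaluated at any atom in time $s\Lambda^{O(1)}$. Given the lists, these objects are deterministic. They have the following properties.
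\begin{itemize}
\item[(i)] The cost of $\gamma_{ab}$ is at most $\kappa_{ab}^p$, and $\kappa_{ab}\le\Gamma W_{ab}$.
\item[(ii)] For $1\le j\le\ell$ and all $v,w$, the \emph{gain} $g_j(v,w)=\ip{f_{j+1}}{\mu_w}-\ip{f_j}{\mu_v}$ is at most $JW_{vw}^p$.
\item[(iii)] For every sequence $a=v_0,\dots,v_\ell=b$, we have $\sum_{j=1}^{\ell}g_j(v_{j-1},v_j)\ge\kappa_{ab}^p$.
\item[(iv)] If $\gamma_{ab}$ moves mass from $y\in\supp\mu_a$ to $y'\in\supp\mu_b$, then for every atom $x$ and every $j\le\ell+1$,
\[
|f_j(x)-\varphi(y)|\le J\max\{|x-y|^p,|x-y'|^p\}.
\]
\end{itemize}
\end{lemma}

Sampling the two integrals in a gain separately would be too noisy, because $W_{vw}$ may be much smaller than the diameter of the supports. We couple the samples through plans that have already been computed.

\begin{lemma}[Estimating a gain]\label{lem:estimate}
Let $i_0,\dots,i_h$ be a sequence in which consecutive measures are joined by plans from Lemma~\ref{lem:solver}, in either direction, with total cost $V$. Suppose that the first plan is $\gamma_{ab}$ and that $v$ and $w$ occur in the sequence. For each gain $g_j(v,w)$ of $(a,b)$, one can draw in time $(h+s)\Lambda^{O(1)}$ an unbiased estimate of absolute value at most $2Jh^{p-1}V$.
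\end{lemma}

To have these plans available, Algorithm~\ref{alg:fast} works from large distances to small ones. In it, to \emph{solve} $\{a,b\}$ is to apply Lemma~\ref{lem:solver} in both orientations. At scale $\Delta$, the pair is \emph{short} if $\min(\kappa_{ab},\kappa_{ba})\le\Delta$, and \emph{long} otherwise. A solved pair has $4\ell$ gains on $\{v,w\}$, one for each orientation, each $j$ and each order of $v,w$. A \emph{route} for $\{v,w\}$ is a chain of at most $\ell$ computed plans from $\mu_v$ to $\mu_w$. A route always uses the orientation with the smaller $\kappa$.

\begin{algorithm}[ht]
\caption{Fast completion}\label{alg:fast}
\begin{algorithmic}[1]
\REQUIRE $\mu_1,\dots,\mu_N$ of precision $B$, $\eps$
\STATE $k\leftarrow\lceil20/\eps\rceil$. Apply (T1) and Lemma~\ref{lem:cost}.
\STATE Solve $\{1,j\}$ for all $j>1$ and route every pair through $1$.
\STATE $G\leftarrow$ all pairs; $\Delta\leftarrow\Gamma\Phi$
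\WHILE{$2\ell\Delta\ge B^{-2}$}
\STATE $G^+\leftarrow\emptyset$
\WHILE{$G\ne\emptyset$}
\STATE Solve $\lceil8N^{1+1/k}\rceil$ independent uniform pairs of $G$. \emph{Promote} each pair of $G$ that is joined by a path of at most $\ell$ short pairs of this sample.
\STATE For each non-isolated vertex $u$ of $G$, draw a uniform neighbor $b(u)$ and solve $\{u,b(u)\}$.
\STATE For each non-isolated $v$, draw an independent simple random walk $v=Z_0^v,\dots,Z_{k-1}^v$ in $G$.
\STATE For each $v$, each neighbor $w$ of $v$ and each $0\le i<k$, estimate the gains of $\{Z_i^v,b(Z_i^v)\}$ on $\{v,w\}$ within $\Delta^p/(4\ell)$. \emph{Close} $\{v,w\}$ if some estimate is at least $\Delta^p/(2\ell)$.
\STATE Delete closed pairs from $G$ and set their entries to $2\ell\Delta$. Move the other promoted pairs to $G^+$, with the paths just found as their routes.
\ENDWHILE
\STATE $G\leftarrow G^+$; $\Delta\leftarrow\Delta/2$
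\ENDWHILE
\ENSURE $\hat{\mathbf D}$, with all unset entries equal to $0$
\end{algorithmic}
\end{algorithm}

In each round, a vertex tries only the potentials of the $k$ solved pairs that it meets on a random walk. The next lemma is purely combinatorial and shows that this is enough.

\begin{lemma}[Borrowing a potential]\label{lem:borrow}
Let $G$ be a graph on $N$ vertices with at least one edge, and let ``$e$ cuts $e'$'' be a relation on its edges. Suppose that at least half of the edges $e$ cut some edge of every walk of length $2k-1$ between the endpoints of $e$. Then there is $i\in\{0,\dots,k-1\}$ such that a stationary simple random walk $(Z_{-1},Z_0,\dots,Z_{i+1})$ satisfies
\[
\Pb\bigl(\{Z_i,Z_{i+1}\}\text{ cuts }\{Z_{-1},Z_0\}\bigr)\ge\frac{N^{-4/k}}{16k}.
\]
Here stationary means that the first step is a uniformly random directed edge.
\end{lemma}

\section{Theoretical Guarantees}

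\subsection{Number of Transport Problems}

\begin{theorem}[Few entries determine the matrix]\label{thm:solves}
Let the ground metric be arbitrary, $1\le p<\infty$, $k\ge2$ and $\ell=2k-1$.
\begin{itemize}
\item[(a)] Let $S$ consist of $M$ independent uniform pairs, solved exactly. Then
\[
W_e/\ell\le L_S(e)\le W_e\le U_S(e)\le\ell W_e
\]
for all pairs $e$ outside a set of expected proportion at most $4N^{1+1/k}/(M+1)$.
\item[(b)] For $\theta\in(0,1)$, with probability at least $1-\theta$, Algorithm~\ref{alg:simple} stops after solving $O(N^{1+1/k}\log(N/\theta))$ problems. When it stops, $U_S$ is an $\ell^2$-approximation, and $\sqrt{L_S(e)U_S(e)}\in[W_e/\ell,\ell W_e]$ for every pair $e$.
\item[(c)] Suppose that an algorithm sees only the values of the entries it requests, and returns a $c$-approximation with probability at least $2/3$, for some finite $c$. Then it needs at least $\frac13\binom N2$ entries in the worst case, even for point masses in $\mathbb{R}^N$.
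\end{itemize}
\end{theorem}

For example, $O(N^{3/2}\log N)$ problems give every entry within a factor $3$ on either side. Part (a) concerns uniform subsampling, as tried in \cite{WQF}, and needs no assumption on the data. Part (c) shows that (b) fails if only the distances are kept. This theorem counts transport problems and does not count the work of evaluating potentials. Its proof is in \ref{app:solves}.

\subsection{Time Cost}

Our main theorem counts all the work.

\begin{theorem}[All distances in almost-linear time]\label{thm:time}
There is an absolute constant $C$ with the following property. Fix $1\le p<\infty$ and $\eps\in(0,1]$. Let $\mu_1,\dots,\mu_N$ be measures on Euclidean $\mathbb{R}^d$ with at most $m$ atoms and precision $B$. With probability at least $9/10$, Algorithm~\ref{alg:fast} returns a $C\eps^{-6}$-approximation of their $W_p$ distance matrix within
\[
O_{p,\eps}\bigl((N^2+Nmd)^{1+\eps}(\log B)^{O(1)}\bigr)
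\]
operations.
\end{theorem}

The input has about $Nmd$ numbers and the output has $N^2$, so the time is optimal up to the exponent $\eps$ and the dependence on the precision. The failure probability can be reduced by repetition and entrywise medians. Table~\ref{tab} compares the bound with earlier approaches. The proof is in \ref{app:time}.

\begin{table}[ht]
\centering\small
\caption{Cost of the whole matrix. Factors depending on $d$ and logarithmic factors are omitted, and $B$ is polynomial in $n=Nm$.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Scope & Factor & Time\\
\midrule
DDSC \cite{WQF} & $p=2$ & $1$ & $N^2m^3$\\
DDSC with LOT \cite{WQF} & $p=2$ & unbounded & $Nm^3+N^2m$\\
Spanner and flow \cite{HIS,flow} & fixed $p$ & $O_\eps(1)$ & $N^2m^{1+\eps}$\\
Tree embeddings \cite{AIK,CJLW} & $p=1$ & polylogarithmic & $N^2+Nm$\\
Sketches \cite{ADIW} & $p=1$, $d=2$ & $O(1/\eps)$ & $(N^2+Nm)^{1+\eps}$\\
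Theorem~\ref{thm:time} & fixed $p$, all $d$ & $O(\eps^{-6})$ & $(N^2+Nm)^{1+\eps}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Correctness Analysis}

We return to the clustering model of \cite{WQF}. Let $\nu_1,\dots,\nu_N$ be distributions whose $\tau$-nearest neighbor graph under $W_p$ has the groups $C_1,\dots,C_K$ as its connected components. Let $r_i$ be the distance from $\nu_i$ to its $\tau$-th nearest neighbor, and let $\delta_i$ be its distance to the other groups. We observe discrete measures with $W_p(\mu_i,\nu_i)\le\xi$ for a known $\xi\ge0$. The case $\xi=0$ is allowed.

\begin{corollary}[Exact clustering]\label{cor:cluster}
Let $\hat{\mathbf D}$ be a $c$-approximation for $\mu_1,\dots,\mu_N$, with $c\ge1$, and let $\hat r_i$ be the $\tau$-th smallest off-diagonal entry in row $i$. Join $i$ to every $j\ne i$ with $\hat D_{ij}\le c(\hat r_i+4\xi)$. If
\[
\delta_i>c^2(r_i+8\xi)\qquad\text{for all }i,
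\]
then the components of this graph are $C_1,\dots,C_K$. With any positive symmetric edge weights, its row-normalized spectral embedding maps the groups to $K$ orthonormal vectors.
\end{corollary}

The components can be found in $O(N^2)$ operations. With $c=C\eps^{-6}$, the groups are thus recovered within the time of Theorem~\ref{thm:time}, and the required separation ratio does not depend on $N$, $m$ or $d$. The proof is in \ref{app:cluster}.

\section{Conclusion}

Dual potentials give a constant-factor approximation of any Wasserstein distance matrix from nearly linearly many transport problems. For Euclidean data, the total work is almost linear in the size of the input and output. The results are theoretical: the constant in Theorem~\ref{thm:time} is large, we do not claim that either approximation factor is optimal, and we have not tested the algorithms. Clustering does not require writing down the matrix, and we leave open whether a constant separation ratio allows time $N^{2-\Omega(1)}\operatorname{poly}(m,d)$.

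\appendix

\section{Proof for Lemma~\ref{lem:detour} and Theorem~\ref{thm:solves}}\label{app:solves}

\begin{proof}[Proof of Lemma~\ref{lem:detour}]
Integrate \eqref{eq:hl}, with $t=(j-1)/\ell$ and $u=1/\ell$, against an optimal plan between $\mu_v$ and $\mu_w$. This gives $L_e(v,w)\le W_{vw}$.

Let $a=v_0,\dots,v_h=b$ with $h\le\ell$. By telescoping, monotonicity in $t$ and \eqref{eq:dual},
\begin{multline*}
\sum_{j=1}^h\bigl(\ip{Q_{j/\ell}\varphi}{\mu_{v_j}}-\ip{Q_{(j-1)/\ell}\varphi}{\mu_{v_{j-1}}}\bigr)\\
=\ip{Q_{h/\ell}\varphi}{\mu_b}-\ip{\varphi}{\mu_a}\ge W_e^p .
\end{multline*}
Some term is at least $W_e^p/\ell$, and for that edge $L_e^p\ge W_e^p/\ell^p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:solves}]
(a) We prove the claim with any nonempty set $G$ of pairs in place of all pairs. Draw $e_0,\dots,e_M$ independently and uniformly from $G$, and let $S_i=\{e_j:j\ne i\}$.

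First mark $i$ if $U_{S_i}(e_i)>\ell W_{e_i}$. A pair drawn twice is not marked. Suppose that marked pairs form a cycle of length at most $2k=\ell+1$, and let $e_i$ be a longest edge in it. The rest of the cycle gives $U_{S_i}(e_i)\le\ell W_{e_i}$, a contradiction.

Now mark $i$ instead if $L_{S_i}(e_i)<W_{e_i}/\ell$. A pair drawn twice is not marked, by Lemma~\ref{lem:detour} for a path with one edge. Suppose that marked pairs form a cycle of length at most $2k$, with a longest edge $e_i$. By Lemma~\ref{lem:detour}, another edge $e_j$ of the cycle satisfies
\[
L_{S_j}(e_j)\ge L_{e_i}(e_j)\ge W_{e_i}/\ell\ge W_{e_j}/\ell ,
\]
again a contradiction.

By Lemma~\ref{lem:sample}, index $0$ is marked under one of the two rules with probability at most $4N^{1+1/k}/(M+1)$. This probability is the expected proportion of exceptional pairs for $S_0$.

(b) A pair that satisfies the bounds in (a) has $U_S\le\ell^2L_S$. Enlarging $S$ preserves this inequality. Hence each round at least halves $|G|$ in conditional expectation. By Markov's inequality, $G$ is empty after $\lceil\log_2(N^2/\theta)\rceil$ rounds with probability at least $1-\theta$. The accuracy claims follow from $L_S\le W\le U_S\le\ell^2L_S$.

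(c) Place the point masses at the standard basis vectors of $\mathbb{R}^N$. Replacing $\mu_j$ by $\mu_i$ changes only the entry $\{i,j\}$, which becomes $0$. No output is correct for both inputs. So on the first input, the algorithm must request each entry with probability at least $1/3$.
\end{proof}

\section{Proof for the Sparse Ground Cost}

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
Let $\alpha=c_0\eps/\log(2/\eps)$, where $c_0$ is a small absolute constant. Put $\eta=\sqrt2\,\alpha^{3/2}\le1/3$ and $\Gamma=24/\eta^2$. The scales are $R=2^j/\eta$ for $0\le j\le\lceil\log_2\Phi\rceil$. For each scale, draw $O(\Lambda)$ independent uniform shifts $\zeta\in[0,1)^{d'}$. Each shift defines a grid of shrunken boxes
\[
\frac{R}{\sqrt{d'}}\bigl(\zeta+z+[\alpha,1-\alpha]^{d'}\bigr),\qquad z\in\mathbb{Z}^{d'},
\]
each of diameter at most $R$.

\emph{The lists.} In one grid, the expected squared distance from an atom $y$ to the box of its own cell is $2R^2\int_0^\alpha u^2\,\mathrm{d}u=\eta^2R^2/3$. This distance is therefore at most $\eta R$ with probability at least $2/3$. By a union bound, with probability at least $0.99$ every atom $y$ has, at every scale, a box $H_R(y)$ with $\dist(y,H_R(y))\le\eta R$. Let $\Home(y)$ consist of these boxes, one per scale, and the label $\{y\}$.

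Let $\Near(x)$ consist of the label $\{x\}$, with weight $0$, and of all boxes $H$ with $\dist(x,H)\le3\eta R$, where $R$ is the scale of $H$. For any box $H$ of scale $R$, put
\[
\omega_H(x)=4R+\Gamma\bigl(\dist(x,H)-2\eta R\bigr)_+ .
\]

\emph{Their size.} Fix a grid and let $z^0$ index the cell of $x$. A coordinate with $|z_i-z^0_i|=j\ge1$ contributes at least $(j-1+\alpha)^2R^2/d'\ge j\alpha^2R^2/d'$ to the squared distance from $x$ to box $z$. Hence every box in $\Near(x)$ has $\|z-z^0\|_1\le9\eta^2d'/\alpha^2=18\alpha d'$. The number of such $z$ is at most
\[
\alpha^{-18\alpha d'}\sum_{z\in\mathbb{Z}^{d'}}\alpha^{\|z\|_1}
=\alpha^{-18\alpha d'}\Bigl(\frac{1+\alpha}{1-\alpha}\Bigr)^{d'}\le n^{\eps/4},
\]
if $c_0$ is small enough. Enumerating these $z$ in each of the $O(\Lambda^2)$ grids gives the stated size and time.

\emph{The cost.} Define
\[
\tilde\sigma(x,y)=\min\Bigl\{\Gamma|x-y|,\ \min_R\omega_{H_R(y)}(x)\Bigr\}.
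\]
This function is $\Gamma$-Lipschitz in $x$ and at most $\Gamma|x-y|$. Let $H=H_R(y)$ and $t=(\dist(x,H)-2\eta R)_+$. Then
\[
|x-y|\le(t+2\eta R)+R+\eta R\le t+2R,
\]
so $\omega_H(x)\ge2|x-y|$. Thus $\tilde\sigma\ge2|x-y|$.

It remains to show that $\tilde\sigma=\sigma$. Both vanish when $x=y$. Otherwise there is a scale with $|x-y|\le\eta R<2|x-y|$. At this scale $t=0$, so
\[
\tilde\sigma(x,y)\le4R<8|x-y|/\eta\le\Gamma|x-y| .
\]
At a scale where $H_R(y)\notin\Near(x)$, we have $t>\eta R$. Then $|x-y|\le3t/\eta$, and the weight is at least $\Gamma t\ge8|x-y|/\eta$. So the minimum defining $\tilde\sigma$ is attained at a box of $\Near(x)\cap\Home(y)$.
\end{proof}

\section{Proof for the Sparse Solver and the Gain Estimate}

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Let $\chi(x,y)=\lfloor\sigma(x,y)^p\rfloor$. For distinct atoms, $\sigma\ge2|x-y|\ge2$, so $\chi\ge\sigma^p/2\ge|x-y|^p$. Hence for all atoms,
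\begin{equation}\label{eq:chi}
|x-y|^p\le\chi(x,y)\le\sigma(x,y)^p\le\Gamma^p|x-y|^p .
\end{equation}
Build a network with three layers: the atoms of $\mu_a$, the labels, and the atoms of $\mu_b$. For $y\in\supp\mu_a$ and $H\in\Home(y)$, add an arc $y\to H$ of cost $0$. For $x\in\supp\mu_b$ and $H\in\Near(x)$, add an arc $H\to x$ of cost $\lfloor\omega_H(x)^p\rfloor$. Supplies and demands are the weights multiplied by $B_aB_b$, and all capacities are $B_aB_b+1$. There are $O(ms)$ arcs, and the integers have $O_{p,\eps}(\Lambda)$ bits.

Apply (T2). Take as node potentials the residual distances from an extra source joined to all nodes at cost $0$. Call them $\varphi$ on the first layer and $\psi$ on the third. No arc is saturated, so the potential increases by at most the cost along every arc, with equality on arcs that carry flow. Pair the inflow and outflow of each label greedily, and divide by $B_aB_b$. This gives a plan $\gamma_{ab}$ with $O(ms)$ entries such that
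\begin{equation}\label{eq:slack}
\psi(x)-\varphi(y)\le\chi(x,y),\quad\text{with equality on }\supp\gamma_{ab}.
\end{equation}
Thus $\gamma_{ab}$ is optimal for $\chi$. Let $\kappa_{ab}^p=\int\chi\,\mathrm{d}\gamma_{ab}$. Then (i) follows from \eqref{eq:chi}.

For $1\le j\le\lambda=\ell+2$, define
\[
f_j(x)=\min_{y\in\supp\mu_a}\bigl\{\varphi(y)+(\lambda/j)^{p-1}\sigma(x,y)^p\bigr\}.
\]
Store $\varphi(H)=\min\{\varphi(y):y\in\supp\mu_a,\ H\in\Home(y)\}$ in a dictionary, with missing labels read as $+\infty$. Then $f_j(x)$ is the minimum of $\varphi(H)+(\lambda/j)^{p-1}\omega_H(x)^p$ over $H\in\Near(x)$. This gives the evaluation time.

We record three inequalities:
\begin{align}
f_j(x)&\le f_i(x')+J|x-x'|^p &&(i<j),\label{eq:f1}\\
f_j(x)&\le\varphi(y)+J|x-y|^p &&(y\in\supp\mu_a),\label{eq:f2}\\
f_\lambda(y')&\ge\varphi(y)+\chi(y',y) &&((y,y')\in\supp\gamma_{ab}).\label{eq:f3}
\end{align}
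The first follows from \eqref{eq:convex} and the Lipschitz property of $\sigma$. The second follows from $\sigma\le\Gamma|x-y|$. For the third, \eqref{eq:chi} and \eqref{eq:slack} give $f_\lambda(y')\ge\psi(y')=\varphi(y)+\chi(y',y)$.

Integrating \eqref{eq:f1} against an optimal plan proves (ii). The sum in (iii) equals $\ip{f_{\ell+1}}{\mu_b}-\ip{f_1}{\mu_a}$. Since $f_{\ell+1}\ge f_\lambda$, and $f_1\le\varphi$ on $\supp\mu_a$, integrating \eqref{eq:f3} proves (iii). The upper bound on $f_j(x)-\varphi(y)$ in (iv) is \eqref{eq:f2}. For the lower bound, $j<\lambda$, so \eqref{eq:f1} and \eqref{eq:f3} give
\[
f_j(x)\ge f_\lambda(y')-J|x-y'|^p\ge\varphi(y)-J|x-y'|^p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
Glue the plans into a Markov chain of atoms $x_0,\dots,x_h$, with $x_r\sim\mu_{i_r}$. Choose positions $r',r''$ with $i_{r'}=v$ and $i_{r''}=w$, and put
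\[
F=f_{j+1}(x_{r''})-f_j(x_{r'}),\qquad T=\sum_{r=1}^h|x_r-x_{r-1}|^p .
\]
Then $\E F=g_j(v,w)$ and $\E T=V$. Any two points $x,x'$ of the chain satisfy $|x-x'|^p\le h^{p-1}T$. The first two points form a pair $(y,y')$ as in Lemma~\ref{lem:solver}(iv), in some order. Subtracting $\varphi(y)$ from both terms of $F$ gives
\[
|F|\le2Jh^{p-1}T .
\]
If $V=0$, the gain is $0$. Otherwise draw the chain from the law with density $T/V$ and return $VF/T$. This estimate has the stated bound. It is unbiased because $F=0$ whenever $T=0$.

To draw from this law, choose a plan with probability proportional to its cost. Choose one of its entries with probability proportional to mass times $|x-y|^p$. Then extend the chain in both directions by the conditional laws of the other plans. Each step is a binary search in prefix sums, which are stored when the plan is computed.
\end{proof}

\section{Proof for the Borrowing Lemma}

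\begin{proof}[Proof of Lemma~\ref{lem:borrow}]
Let $q$ be the probability that, in a stationary walk with $k+1$ edges, the first edge cuts one of the $k$ later edges. By a union bound and time reversal, it suffices to show that $q\ge N^{-4/k}/16$.

Let $X_0,\dots,X_k$ be a stationary walk. Write $\mathsf H$ for Shannon entropy and $\mathsf I$ for mutual information, and put $h_t=\mathsf H(X_t\mid X_0)$. The Markov property and stationarity give
\[
\mathsf I(X_1;X_t\mid X_0)=h_t-h_{t-1}\qquad(1\le t\le k).
\]
By data processing, the left side is nonincreasing in $t$. These $k$ quantities sum to $h_k\le\log N$. Hence
\begin{equation}\label{eq:info}
\mathsf I(X_1;X_k\mid X_0)\le\frac{\log N}{k}.
\end{equation}

Given $(X_0,X_k)$, draw a conditionally independent copy $Y=(Y_0,\dots,Y_k)$ of the walk with the same endpoints. Following $Y$ and then $X_k,\dots,X_1$ gives a walk of length $2k-1$ from $X_0$ to $X_1$. Let $\mathcal A$ be the event that $\{X_0,X_1\}$ cuts an edge of $X_1,\dots,X_k$. Let $\mathcal B$ be the event that it cuts an edge of $Y$. Since $\{X_0,X_1\}$ is a uniform edge, the hypothesis gives $\Pb(\mathcal A)+\Pb(\mathcal B)\ge1/2$. Also $\Pb(\mathcal A)\le q$, so we may assume that $\Pb(\mathcal B)\ge1/4$.

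Let $\Pb'$ be the law of $(X_0,X_1,Y)$ in which $X_1$ and $Y$ keep their conditional laws given $X_0$ but are conditionally independent. Under $\Pb'$, the sequence $X_1,Y_0,\dots,Y_k$ is a stationary walk, so $\Pb'(\mathcal B)=q$. Under $\Pb$, the walk $Y$ determines $X_k$ and is independent of $X_1$ given $(X_0,X_k)$. Therefore
\[
\mathrm{KL}(\Pb\,\|\,\Pb')=\mathsf I(X_1;Y\mid X_0)=\mathsf I(X_1;X_k\mid X_0).
\]
Data processing for the indicator of $\mathcal B$, together with \eqref{eq:info}, gives
\[
\tfrac14\log(1/q)\le\Pb(\mathcal B)\log(1/q)\le\frac{\log N}{k}+\log2 .
\]
Thus $q\ge N^{-4/k}/16$.
\end{proof}

\section{Proof for Theorem~\ref{thm:time}}\label{app:time}

Condition on the success of (T1) and Lemma~\ref{lem:cost}, which has probability at least $0.98$. Unless stated otherwise, $W$ refers to the projected measures. Call an iteration of the outer loop a \emph{phase} and an iteration of the inner loop a \emph{round}. There are $O_\eps(\Lambda)$ phases.

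\emph{Step 1: routes.} Throughout the phase at scale $\Delta$, every pair in $G$ has a route whose plans each cost at most $(2\Delta)^p$. This holds in the first phase because every $\kappa_{ab}\le\Gamma\Phi$. It holds in later phases because a promoted pair is routed through pairs that were short at the previous scale. By the triangle inequality,
\begin{equation}\label{eq:upper}
W_{vw}\le2\ell\Delta\qquad\text{for all }\{v,w\}\in G .
\end{equation}

\emph{Step 2: estimates.} To estimate a gain of $\{Z_i^v,b(Z_i^v)\}$ on $\{v,w\}$, use the sequence
\[
b(Z_i^v),\ Z_i^v,\ Z_{i-1}^v,\ \dots,\ Z_0^v=v,\ w .
\]
For its first link, take the plan of the solved pair in the orientation being tested. By Lemma~\ref{lem:solver}(i) and \eqref{eq:upper}, this plan costs at most $(2\ell\Gamma\Delta)^p$. Every other link is a pair of $G$, and we replace it by its route. The result is a chain of at most $1+k\ell$ plans, with total cost $O_{p,\eps}(\Delta^p)$.

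Lemma~\ref{lem:estimate} now gives unbiased estimates bounded by $O_{p,\eps}(\Delta^p)$. By Hoeffding's inequality, the mean of $O_{p,\eps}(\Lambda)$ of them has error at most $\Delta^p/(4\ell)$, except with probability $(nBd)^{-A}$. Here $A$ is any constant that we choose.

\emph{Step 3: accuracy.} Suppose that all estimates are accurate. A pair $\{v,w\}$ that is closed at scale $\Delta$ has a true gain of at least $\Delta^p/(4\ell)$. By Lemma~\ref{lem:solver}(ii),
\[
W_{vw}^p\ge\frac{\Delta^p}{4\ell J}\ge\frac{\Delta^p}{4\lambda^p\Gamma^p}.
\]
With \eqref{eq:upper}, this gives $W_{vw}\le2\ell\Delta\le8\ell\lambda\Gamma\,W_{vw}$. The projection multiplies each Wasserstein distance by a number in $[1,2]$. So for the original measures the factor is at most
\[
16\ell\lambda\Gamma=O\bigl(\eps^{-5}\log^3(2/\eps)\bigr)=O(\eps^{-6}),
\]
with an absolute constant.

A pair that is never closed has $W_{vw}<B^{-2}$ by \eqref{eq:upper}. Two different measures of precision $B$ differ by at least $B^{-2}$ on some atom, and this mass must move a distance of at least $1$. Their distance is thus at least $B^{-2/p}\ge B^{-2}$. Hence $\mu_v=\mu_w$, and the entry $0$ is correct.

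\emph{Step 4: progress.} Fix $G$ at the start of a round, and put $\beta=N^{-4/k}/(16k)$.

Suppose first that at least half of the pairs in $G$ are short. Add an independent uniform pair $e_0\in G$ to the sample $e_1,\dots,e_M$ of the round. Mark $i$ if $e_i$ is short and its endpoints are not joined by a path of at most $\ell$ short pairs with other indices. The marked pairs are distinct and contain no cycle of length at most $2k$. By Lemma~\ref{lem:sample}, $e_0$ is short and not promoted with probability at most $1/4$. So the expected proportion of promoted pairs is at least $1/4\ge\beta$.

Suppose instead that at least half of the pairs are long. Say that $e$ \emph{cuts} $e'$ if some gain of $e$ on $e'$ is at least $\Delta^p/\ell$. The output of the solver is deterministic, so this relation is fixed before the round. By Lemma~\ref{lem:solver}(iii), every long pair cuts an edge of every walk of length $\ell$ between its endpoints. Let $i$ be given by Lemma~\ref{lem:borrow}. For a uniform directed edge $(w,v)$ of $G$, the sequence
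\[
w,\ Z_0^v,\ \dots,\ Z_i^v,\ b(Z_i^v)
\]
is a stationary walk, because the choices $b(\cdot)$ are independent of the walks. So in expectation at least a proportion $\beta$ of $G$ is cut by a pair that is tested on it. If the estimates are accurate, all these pairs are closed.

In both cases, the quantity $|G|\cdot\mathbf 1\{\text{all estimates so far are accurate}\}$ shrinks by a factor $1-\beta$ in conditional expectation. Fix $t_*=O_\eps(N^{4/k}\Lambda)$ with a large enough constant. By Markov's inequality and a union bound, the probability that some phase exceeds $t_*$ rounds before any estimate fails is at most $0.01$. The first $t_*$ rounds of all phases make $O_\eps(N^{2+4/k}\Lambda^2)$ estimates. We choose $A$ so that they are all accurate with probability at least $0.99$.

\emph{Step 5: time.} The projection costs $O(nd\log n)$, and the lists cost $ns\Lambda^{O(1)}$. There are $O_\eps(N^{4/k}\Lambda^2)$ rounds. Each consists of
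\begin{itemize}
\item $O(N^{1+1/k})$ calls to the solver, of expected time $(ms)^{1+o(1)}\Lambda^{O(1)}$ each;
\item a breadth-first search from every vertex in the graph of sampled short pairs, of total time $O(N^{2+1/k})$;
\item $O_\eps(N^2)$ estimates, of time $s\Lambda^{O(1)}$ each.
\end{itemize}
Since $N^{5/k}\le n^{\eps/4}$ and $s=O(n^{\eps/4}\Lambda^2)$, these rounds take expected time
\[
(N^2+Nm)\,n^{\eps/2+o(1)}\Lambda^{O(1)} .
\]
With probability at least $0.99$, the actual time is at most $100$ times this. Powers of $\log n$ and $\log d$ are absorbed by $(N^2+Nmd)^{\eps}$. The failure probabilities sum to less than $1/10$. \qed

\section{Proof for Corollary~\ref{cor:cluster}}\label{app:cluster}

Write $W^\nu_{ij}=W_p(\nu_i,\nu_j)$. Then $W^\nu_{ij}-2\xi\le\hat D_{ij}\le c(W^\nu_{ij}+2\xi)$, and therefore
\[
r_i-2\xi\le\hat r_i\le c(r_i+2\xi).
\]
If $\nu_j$ is one of the $\tau$ nearest neighbors of $\nu_i$, then $\hat D_{ij}\le c(r_i+2\xi)\le c(\hat r_i+4\xi)$. The new graph thus contains the true neighbor graph, so each group is connected. Conversely, if $i$ selects $j$, then
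\[
W^\nu_{ij}\le c(\hat r_i+4\xi)+2\xi\le c^2(r_i+8\xi)<\delta_i ,
\]
so $j$ lies in the group of $i$. The components are therefore the groups.

Let $\mathbf S$ be the degree matrix. The kernel of the normalized Laplacian is spanned by the vectors $\mathbf S^{1/2}\mathbf 1_{C_1},\dots,\mathbf S^{1/2}\mathbf 1_{C_K}$, which have disjoint supports. Any orthonormal basis of the kernel is obtained from their normalizations by an orthogonal $K\times K$ matrix. After row normalization, every member of $C_j$ is mapped to row $j$ of that matrix. \qed

\begin{thebibliography}{99}

\bibitem{WQF} Z. Wang, D. Qiao, J. Fan, Spectral clustering for discrete distributions, arXiv:2401.13913 (2024).

\bibitem{LOT} W. Wang, D. Slep\v{c}ev, S. Basu, J. A. Ozolek, G. K. Rohde, A linear optimal transportation framework for quantifying and visualizing variations in sets of images, Int. J. Comput. Vis. 101 (2013) 254--269.

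\bibitem{ANN} A. Andoni, A. Naor, O. Neiman, Snowflake universality of Wasserstein spaces, Ann. Sci. \'Ec. Norm. Sup\'er. 51 (2018); arXiv:1509.08677.

\bibitem{AIK} A. Andoni, P. Indyk, R. Krauthgamer, Earth mover distance over high-dimensional spaces, in: SODA, 2008.

\bibitem{CJLW} X. Chen, R. Jayaram, A. Levi, E. Waingarten, New streaming algorithms for high dimensional EMD and MST, in: STOC, 2022.

\bibitem{JWZ} R. Jayaram, E. Waingarten, T. Zhang, Data-dependent LSH for the earth mover's distance, in: STOC, 2024; arXiv:2403.05041.

\bibitem{HIS} S. Har-Peled, P. Indyk, A. Sidiropoulos, Euclidean spanners in high dimensions, in: SODA, 2013.

\bibitem{flow} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford, A deterministic almost-linear time algorithm for minimum-cost flow, in: FOCS, 2023.

\bibitem{APSZ} A. Andoni, M. Paez, K. Singal, T. Zhang, Fast geometric spanners via approximate nearest neighbor search, arXiv:2609.26934 (2026).

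\bibitem{ADIW} A. Andoni, K. Do Ba, P. Indyk, D. Woodruff, Efficient sketches for earth-mover distance, with applications, in: FOCS, 2009.

\bibitem{HS} B. Hunter, T. Strohmer, Performance analysis of spectral clustering on compressed, incomplete and inaccurate measurements, arXiv:1011.0997 (2010).

\bibitem{FSU} E. Fetaya, O. Shamir, S. Ullman, Graph approximation and clustering on a budget, arXiv:1406.2602 (2014).

\bibitem{Rana} M. Rana et al., Recovering Wasserstein distance matrices from few measurements, preprint (2025).

\bibitem{XZTY} J. Xu, Z. Zhang, A. K. H. Tung, G. Yu, Efficient and effective similarity search over probabilistic data based on earth mover's distance, Proc. VLDB Endow. 3 (2010).

\bibitem{ADDJS} I. Alth\"ofer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. 9 (1993) 81--100.

\bibitem{Clarkson} K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, J. ACM 42 (1995) 488--499.

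\bibitem{Janzer} O. Janzer, Rainbow Tur\'an number of even cycles, repeated patterns and blow-ups of cycles, Israel J. Math. 253 (2023).

\bibitem{KV} V. A. Kaimanovich, A. M. Vershik, Random walks on discrete groups: boundary and entropy, Ann. Probab. 11 (1983) 457--490.

\bibitem{Filtser} A. Filtser, S. H.-C. Jiang, Y. Li, A. M. Naredla, I. Psarros, Q. Yang, Q. Zhang, Faster approximation algorithms for $k$-center via data reduction, in: ICML, 2025.

\bibitem{Villani} C. Villani, Optimal Transport: Old and New, Springer, 2009.

\bibitem{JL} W. B. Johnson, J. Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space, Contemp. Math. 26 (1984) 189--206.

\bibitem{BNW} A. Bernstein, D. Nanongkai, C. Wulff-Nilsen, Negative-weight single-source shortest paths in near-linear time, in: FOCS, 2022.

\end{thebibliography}
\end{document}
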